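# Policy Aggregation by Supermajority

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with different reward functions in a Markov decision process can form cyclic majorities over policies, even when each majority contains 99% of them. We show that such cycles are exponentially rare when policies are counted by volume in the state-action occupancy polytope. For every profile of rewards, some positively weighted sum of the rewards contradicts a $(1-\varepsilon)$-majority on at most an $\varepsilon^{-2}e^{-1/(2\varepsilon)}$ fraction of all pairs of policies. The bound does not depend on the numbers of agents, states or actions, and weights attaining it up to a constant factor can be found in polynomial time. For arbitrary continuous convex preferences, some policy loses a $(1-\varepsilon)$-majority vote to only an $e^{-\Omega(1/\varepsilon)}$ fraction of all policies. Both exponents are of optimal order, whereas the usual normalizations of rewards and Borda count achieve no better than $\Omega(\varepsilon)$. We also settle the complexity of volumetric Borda count.

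## 1 Introduction

An AI system that serves many people is usually trained on a single reward function. That function cannot agree with everyone, but one might hope that it agrees with the population whenever the population is nearly unanimous.

We study this hope in the *policy aggregation* model of Alamdari, Ebadian and Procaccia [1], where $n$ agents share a Markov decision process (MDP) and each has its own reward function. Harsanyi's theorem [15] suggests a weighted sum of the rewards, but it does not determine the weights, and the rewards have no common scale. We ask: *Can the rewards be put on a common scale so that their sum respects every overwhelming majority?*

Taken literally, the answer is no. Condorcet's paradox gives 100 policies arranged in a cycle, each preferred to its predecessor by 99% of the agents. The classical remedies bound the number of alternatives, bound the dimension, or restrict the distribution of preferences. None of them suits a large MDP with an arbitrary population.

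**Our approach.** We adopt the proposal of [1] to measure sets of policies by their volume in the occupancy polytope. That paper uses volume to define ranks. We use it to measure how often a supermajority must be overruled.

Our common scale comes from comparisons on which the population as a whole is nearly indifferent. We tilt the uniform distribution on pairs of policies towards those comparisons, and choose weights under which no agent has a large expected stake in them. The tilted distribution is still log-concave, so each agent's stake has an exponential tail. A small minority can then almost never outweigh everyone else.

**Our results.** Section 4 proves a dimension-free inequality for log-concave random vectors. Section 5 derives three consequences.

First, there is an aggregate reward that overrules a $(1-\varepsilon)$-majority on at most an $\varepsilon^{-2}e^{-1/(2\varepsilon)}$ fraction of comparisons. For a 99% majority this is less than $2\cdot10^{-18}$. On some instances every ranking of the policies errs on an $e^{-O(1/\varepsilon)}$ fraction. It follows that the quota needed to avoid cycles among $N$ random policies, under worst-case preferences, is $1-\Theta(1/\log N)$. For $N$ worst-case policies it is $1-1/N$.

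Second, some Pareto optimal policy is defeated by only an exponentially small volume of policies. This holds for all continuous convex preferences on any convex body, and the exponent is optimal up to a factor of $e$.

Third, for reward functions, both an aggregate reward and a policy with exponentially small error can be computed in time polynomial in the input and $1/\varepsilon$.

Section 6 shows that range normalization, variance normalization and Borda count are exponentially worse. It also answers an open question of [1]: the maximum Borda score is NP-hard to approximate within any constant factor above $1/2$, the factor attained by a random policy.

## 2 Related Work

Alamdari et al. [1] give volumetric versions of quantile fairness, approval voting, Borda count and the proportional veto core. The last of these, due to Moulin [20] and made volumetric by Chaudhury et al. [5], is closest to our subject. It ensures that each *fixed* coalition of $(1-\varepsilon)n$ agents prefers at most about an $\varepsilon$ fraction of the policies to the outcome. We bound the union over all such coalitions by $e^{-\Omega(1/\varepsilon)}$, at a cost to minorities that we discuss in Section 7.

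On $N$ alternatives, a quota above $1-1/N$ prevents cycles and is needed in general [11, 21]. For convex preferences in dimension $d$, Greenberg [13] shows by a fixed-point argument that a quota above $d/(d+1)$ leaves some alternative undefeated, and this too is tight. Caplin and Nalebuff [3, 4] obtain the dimension-free quota $1-1/e$ by assuming concavity properties of the distribution of *voters*. Balasko and Crès [2] study cycles under random preference profiles, and Crès and Ünver [6] restrict platforms to a random low-dimensional subspace. We allow any voters and any dimension, and tolerate an exponentially small set of exceptions.

In AI alignment, Ge et al. [12] show that standard methods of fitting a linear reward violate Pareto optimality and majority consistency. Wojtowicz et al. [23] optimize weighted welfare over a convex set of outcomes for given weights. Common ways to set weights equalize the ranges [7] or the variances [19] of the utilities.

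Our balancing of weights is in the spirit of Lewis weights [17] and Forster's transform [10], whose guarantees depend on the dimension. Measuring a summand of a norm $S$ by its mean under the density $e^{-S}$ is an idea used by Jambulapati et al. [16] for sparsification. Lemma 1 is a variant of the tangent-line proof of Grünbaum's inequality [14].

## 3 Preliminaries

Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. A random vector is *log-concave* if it has a log-concave density on some affine subspace. It is *symmetric* if it has the same law as its negative. Uniform distributions on convex bodies are log-concave. Log-concavity is preserved by affine images and convolutions [22], and by multiplying the density by $e^{-S}$, for convex $S\ge0$, and renormalizing.

### 3.1 Multi-Objective Markov Decision Processes

A multi-objective MDP (MOMDP) has finitely many states and actions, a transition function, and rewards $R_1,\dots,R_n$. We identify a policy with its state-action occupancy measure. In both the discounted and the average-reward models these measures form a polytope $\mathcal O$, and agent $i$'s expected return is $J_i(x)=\langle x,R_i\rangle$ (see [1]). As in [1], we discard agents for whom $J_i$ is constant. Let $d\ge1$ be the dimension of $\mathcal O$, and let $\mu$ be the uniform distribution on it.

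Two examples will recur. With one state and $m$ actions, $\mathcal O$ is the simplex $\Delta_m$ of distributions over actions. With $k$ states, two actions, and uniform initial and transition probabilities, $\mathcal O$ is affinely equivalent to $[-1,1]^k$. In both cases every linear function is the return of some reward.

### 3.2 Supermajorities

Write $y\succ_\varepsilon x$ if at least $(1-\varepsilon)n$ agents strictly prefer $y$ to $x$.

**Definition 1 (overruling rate).** For a measurable score $V:\mathcal O\to\mathbb R$ and independent $X,Y\sim\mu$, let
$$\operatorname{err}_\varepsilon(V)=\Pr[\,Y\succ_\varepsilon X\text{ and }V(Y)\le V(X)\,].$$

**Definition 2 (challenger volume).** For $x\in\mathcal O$, let $\operatorname{chal}_\varepsilon(x)=\mu\{y:y\succ_\varepsilon x\}$.

Both notions are invariant under positive affine transformations of the individual rewards. As a baseline, taking $V=J_i$ for a random agent $i$ gives expected overruling rate at most $\varepsilon$.

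## 4 Stakes as a Common Scale

We describe a comparison by the vector $z\in\mathbb R^n$ of the agents' gains. Let $W_\varepsilon$ be the set of vectors with at most $\varepsilon n$ nonpositive coordinates.

**Theorem 1.** *Let $Z$ be a log-concave random vector in $\mathbb R^n$ with $\Pr[Z_i=0]=0$ for all $i$. Let $c=1/e$, or let $c=1/2$ if $Z$ is symmetric. For every $\varepsilon\in(0,c)$ there is $w\in\mathbb R^n_{>0}$ such that*
$$\mathbb E\big[\mathbf 1\{Z\in W_\varepsilon\}\,e^{-\langle w,Z\rangle}\big]\le\varepsilon^{-2}e^{-c/\varepsilon}.$$

Fix $Z$, $c$ and $\varepsilon$, and put
$$L=c/\varepsilon-1>0,\qquad \psi(t)=ct+t^-=c\,t^++(1-c)\,t^-.$$
The function $\psi$ is convex, positively homogeneous, and positive away from zero. When $c=1/2$ it equals $|t|/2$.

**Definition 3 (stake).** For $\lambda\in\mathbb R^n_{>0}$, let $S_\lambda(z)=\sum_i\lambda_i\psi(z_i)$ and $Q(\lambda)=\mathbb E\,e^{-S_\lambda(Z)}$. Let $\mathbb E_\lambda$ denote expectation under the *tilted law*, which has density $e^{-S_\lambda}/Q(\lambda)$ with respect to the law of $Z$. The *stake* of agent $i$ is $\sigma_i(\lambda)=\lambda_i\,\mathbb E_\lambda\psi(Z_i)$.

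The tilted law is log-concave, and it is symmetric when $c=1/2$. Since $1/Q(\lambda)=\mathbb E_\lambda e^{S_\lambda(Z)}$, Jensen's inequality gives
$$Q(\lambda)\le\exp\Big(-\sum_i\sigma_i(\lambda)\Big).\tag{1}$$

We first show that a small stake limits an agent's losses.

**Lemma 1.** *Let $T$ be a real log-concave random variable with $\Pr[T=0]=0$, symmetric if $c=1/2$. Let $p=\Pr[T<0]$. If $\mathbb E\psi(T)\le c-\varepsilon$, then $\mathbb E[e^{T^-}-1]\le p(c-\varepsilon)/\varepsilon$.*

*Proof.* We may assume $p>0$. Let $\rho=\mathbb E[T^-\mid T<0]$ and $G(t)=\mathbb E(t-T)^+$. The function $G$ is the convolution of the law of $T$ with the log-concave function $t^+$, so it is log-concave. We have $G(0)=p\rho$ and $G'(0)=p$. The tangent to $\log G$ at zero therefore gives
$$G(t)\le p\rho\,e^{t/\rho}\qquad\text{for all }t\in\mathbb R.\tag{2}$$

We claim that $c\rho\le\mathbb E\psi(T)$. If $c=1/2$, both sides equal $\mathbb E|T|/2$ by symmetry. If $c=1/e$, then (2) gives $\rho-\mathbb ET\le G(\rho)\le e\,p\rho$. This rearranges to $\rho/e\le\mathbb ET/e+p\rho=\mathbb E\psi(T)$.

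Hence $\rho\le1-\varepsilon/c$. For $s\ge0$ we have $e^s-1=s+\int_0^\infty e^t(s-t)^+\,dt$. Applying this with $s=T^-$ and using (2),
$$\mathbb E[e^{T^-}-1]=G(0)+\int_0^\infty e^tG(-t)\,dt\le\frac{p\rho}{1-\rho}\le\frac{p(c-\varepsilon)}{\varepsilon}.\qquad\square$$

The next lemma controls all small minorities at once.

**Lemma 2.** *If $\sigma_i(\lambda)\le L/n$ for every $i$, then*
$$\mathbb E\big[\mathbf 1\{Z\in W_\varepsilon\}\,e^{-c\langle\lambda,Z\rangle}\big]\le\frac{Q(\lambda)}{e\,\varepsilon^2}.$$

*Proof.* By the definition of $\psi$, we have $-c\langle\lambda,z\rangle=-S_\lambda(z)+\sum_i\lambda_iz_i^-$. So the left side equals
$$Q(\lambda)\;\mathbb E_\lambda\Big[\mathbf 1\{Z\in W_\varepsilon\}\exp\Big(\sum_i\lambda_iZ_i^-\Big)\Big].$$
Put $T_i=\varepsilon n\lambda_iZ_i$. When $Z\in W_\varepsilon$, at most $\varepsilon n$ of the numbers $T_i^-$ are nonzero. The sum $\sum_i\lambda_iZ_i^-$ is then a convex combination of those numbers, each with weight $1/(\varepsilon n)$, and of zero. By convexity of the exponential,
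$$\mathbf 1\{Z\in W_\varepsilon\}\exp\Big(\sum_i\lambda_iZ_i^-\Big)\le1+\frac1{\varepsilon n}\sum_{i=1}^n\big(e^{T_i^-}-1\big).$$
Under the tilted law, $T_i$ is log-concave and $\mathbb E_\lambda\psi(T_i)=\varepsilon n\,\sigma_i(\lambda)\le c-\varepsilon$. We can therefore apply Lemma 1 to each term.

If $c=1/e$, then $p\le1$, and the right side has tilted expectation at most $1+(c-\varepsilon)/\varepsilon^2\le1/(e\varepsilon^2)$. If $c=1/2$, then $p=1/2$, and it has tilted expectation at most $1+(c-\varepsilon)/(2\varepsilon^2)\le1/(4\varepsilon^2)$. $\square$

It remains to make all stakes small and $Q(\lambda)$ small at the same time.

*Proof of Theorem 1.* Since $\psi(Z_i)>0$ almost surely, there is $\Lambda$ such that $\mathbb E\,e^{-\Lambda\psi(Z_i)}\le e^{-L}$ for all $i$. Consider the potential
$$\Psi_L(\lambda)=\log Q(\lambda)+\frac Ln\sum_i\log\lambda_i\qquad\text{on }(0,\Lambda]^n.$$
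It is differentiable, and because $Q\le1$ it tends to $-\infty$ as $\min_i\lambda_i\to0$. So it has a maximizer $\lambda$. At this point
$$\lambda_i\,\partial_i\Psi_L(\lambda)=L/n-\sigma_i(\lambda)\ge0,$$
with equality unless $\lambda_i=\Lambda$. In particular, Lemma 2 applies.

If some $\lambda_i=\Lambda$, then $Q(\lambda)\le e^{-L}$ by the choice of $\Lambda$. Otherwise every stake equals $L/n$, and $Q(\lambda)\le e^{-L}$ by (1). Since $e^{-L}/(e\varepsilon^2)=\varepsilon^{-2}e^{-c/\varepsilon}$, the theorem holds with $w=c\lambda$. $\square$

## 5 Supermajorities in Policy Aggregation

We now apply Theorem 1 to choose a reward function and a policy, and then show how to compute them. Throughout, let
$$\delta(\varepsilon)=\varepsilon^{-2}e^{-1/(2\varepsilon)}.$$

### 5.1 An Aggregate Reward

**Theorem 2.** *For every MOMDP and every $\varepsilon\in(0,1/2)$, there are weights $w_i>0$ such that the return $V=\sum_iw_iJ_i$ of the reward $\sum_iw_iR_i$ satisfies $\operatorname{err}_\varepsilon(V)\le\delta(\varepsilon)$.*

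*The order of the exponent is optimal. For $m=\lceil1/\varepsilon\rceil$, there is a MOMDP with one state, $m$ actions and $m$ agents in which every measurable score, linear or not, has $\operatorname{err}_\varepsilon(V)\ge e^{-5m}$.*

*Proof.* Let $X,Y\sim\mu$ be independent, and put $Z_i=J_i(Y)-J_i(X)$. The vector $Z$ is log-concave and symmetric, and its coordinates are almost surely nonzero. Take $w$ from Theorem 1 with $c=1/2$. On the event in Definition 1, we have $Z\in W_\varepsilon$ and $e^{-\langle w,Z\rangle}\ge1$. This proves the upper bound.

For the lower bound we thicken Condorcet's cycle. Index agents and actions by $0,\dots,m-1$, cyclically, and give agent $i$ the reward $(j-i)\bmod m$ for action $j$. Let $b^j$ be the midpoint between the $j$th vertex of $\Delta_m$ and its center. Then
$$J_i(b^{j+1})-J_i(b^j)=1/2\qquad\text{for all }i\ne j+1.$$

Let $P$ be the set of $h\in\mathbb R^m$ with zero sum whose partial sums $H_l=h_0+\dots+h_l$ all satisfy $|H_l|\le1/(8m)$. Put $B_j=b^j+P$. Every $h\in P$ has $|h_l|\le1/(4m)$, so the sets $B_j$ lie in $\Delta_m$ and are pairwise disjoint. With $H_{-1}=0$, summation by parts gives
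$$|J_i(h)|=\Big|\,mH_{i-1}-\sum_{l=0}^{m-2}H_l\Big|<\frac14\qquad(h\in P).$$
Hence $y\succ_\varepsilon x$ whenever $x\in B_j$ and $y\in B_{j+1}$.

The map $(h_0,\dots,h_{m-2})\mapsto(H_0,\dots,H_{m-2})$ preserves volume, so
$$v:=\mu(B_j)=\frac{(m-1)!}{(4m)^{m-1}}=4^{1-m}\,\frac{m!}{m^m}\ge(4e)^{-m}.$$
Draw $X_j$ uniformly from $B_j$, independently over $j$. No score increases strictly all the way around a cycle, so $\sum_j\Pr[V(X_{j+1})\le V(X_j)]\ge1$. Summing over the disjoint events $(X,Y)\in B_j\times B_{j+1}$ gives $\operatorname{err}_\varepsilon(V)\ge v^2\ge e^{-5m}$. $\square$

Convexity is essential here. If $\mu$ were uniform on the $m$ deterministic policies of this instance, every score would have overruling rate at least $1/m^2$.

**Corollary 3.** *Draw $N$ policies independently from $\mu$. In every MOMDP, the relation $\succ_\varepsilon$ is acyclic on them with probability at least $1-N^2\delta(\varepsilon)$. In the instance of Theorem 2, if $N\ge e^{3m}$, it has a cycle with probability at least $1-m\exp(-e^{m/2})$.*

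*Proof.* By a union bound, with probability at least $1-N^2\delta(\varepsilon)$ the score of Theorem 2 increases strictly along every $\succ_\varepsilon$ comparison in the sample. For the second claim, a sample that meets every $B_j$ contains a cycle. It misses a given $B_j$ with probability at most $e^{-Nv}\le\exp(-e^{m/2})$. $\square$

The weights in Theorem 2 depend on $\varepsilon$. One set of weights can serve several thresholds if the exponent is divided among them. The proof is in Appendix A.1.

**Proposition 4.** *Let $\varepsilon_1,\dots,\varepsilon_k\in(0,1/2)$, and let $\beta_1,\dots,\beta_k>0$ have sum at most one. Some positively weighted sum $V$ of the returns satisfies $\operatorname{err}_{\varepsilon_j}(V)\le\varepsilon_j^{-2}e^{-\beta_j/(2\varepsilon_j)}$ for all $j$.*

Take $\varepsilon_j=2^{-j-1}$ and $\beta_j=1/(j(j+1))$, stopping once $\varepsilon_j<1/n$, where positive weights make no errors. This gives one aggregate reward whose overruling rate is $O\big(\exp(-\Omega(1/(\varepsilon\log^2(1/\varepsilon))))\big)$ for all $\varepsilon\le1/4$ simultaneously, with absolute constants.

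### 5.2 A Nearly Undefeated Policy

To choose a single policy we do not need linear returns. In this subsection $K$ is any compact convex set of positive finite dimension, $\mu$ is uniform on $K$, and agent $i$ has a continuous quasiconcave utility $u_i:K\to\mathbb R$. This covers concave objectives on the occupancy polytope, as well as the spatial model of voting.

**Theorem 5.** *For every $\varepsilon\in(0,1/e)$ there is a Pareto optimal $x\in K$ with*
$$\operatorname{chal}_\varepsilon(x)\le\varepsilon^{-2}e^{-1/(e\varepsilon)}.$$
*Conversely, for $m=\lceil1/\varepsilon\rceil$, there are $m$ continuous quasiconcave utilities on $\Delta_m$ for which every $x$ has $\operatorname{chal}_\varepsilon(x)\ge e^{-m}$.*

*Proof.* The idea is to find a point that is the centroid of its own challengers. Let $\gamma(x,y)$ be the $\lceil(1-\varepsilon)n\rceil$th largest of the numbers $u_i(y)-u_i(x)$. This function is continuous, and it is positive exactly when $y\succ_\varepsilon x$. For $k\in\mathbb N$, put $g_k=\min(1,k\gamma^+)$. With $Y\sim\mu$, the map
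$$x\mapsto\mathbb E\big[x+g_k(x,Y)(Y-x)\big]$$
is continuous and sends $K$ into $K$. By Brouwer's theorem it has a fixed point $x_k$. Writing $g=g_k(x_k,Y)$, we have $\mathbb E[g\,(Y-x_k)]=0$.

The set $\{y\in K:u_i(y)>u_i(x_k)\}$ is convex and does not contain $x_k$. So there is a linear functional $\ell_i$, nonconstant on $K$, with $\ell_i(y-x_k)\ge0$ throughout this set. Put $Z_i=\ell_i(Y-x_k)$. Then $Z$ is log-concave, its coordinates are almost surely nonzero, and $\mathbb E[gZ]=0$. Almost surely, $g>0$ implies $Z\in W_\varepsilon$. Take $w$ from Theorem 1 with $c=1/e$. Since $1-t\le e^{-t}$,
$$\mathbb Eg=\mathbb E\big[g\,(1-\langle w,Z\rangle)\big]\le\mathbb E\big[\mathbf 1\{Z\in W_\varepsilon\}e^{-\langle w,Z\rangle}\big]\le\varepsilon^{-2}e^{-1/(e\varepsilon)}.$$

Pass to a subsequence along which $x_k\to x^*$. If $y\succ_\varepsilon x^*$, then $g_k(x_k,y)\to1$. By Fatou's lemma, $x^*$ satisfies the bound. Finally, let $x$ maximize $\sum_iu_i$ subject to $u_i(x)\ge u_i(x^*)$ for all $i$. This point is Pareto optimal, and each of its challengers also challenges $x^*$.

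For the converse, choose $\eta\in(0,1)$ with $(1-\eta)^{m-1}m!/m^m\ge e^{-m}$. Let $\phi$ be continuous and nonincreasing, equal to $m$ on $[0,(1-\eta)/m]$ and to $0$ on $[1/m,1]$. Define
$$u_i(y)=\min_j\;\max\{(j-i)\bmod m,\ \phi(y_j)\}.$$
Each maximum is a monotone function of one coordinate, so $u_i$ is continuous and quasiconcave.

Any $x\in\Delta_m$ has a coordinate $x_j\ge1/m$, and then $u_i(x)\le(j-i)\bmod m$ for all $i$. If $y_l\le(1-\eta)/m$ for all $l\ne j+1$, then $u_i(y)=(j+1-i)\bmod m$. So every agent except $j+1$ strictly prefers $y$ to $x$. These points $y$ have measure $(m-1)!\,((1-\eta)/m)^{m-1}\ge e^{-m}$. $\square$

### 5.3 Computation

We return to linear returns. The errors in Theorem 2 are too rare to be seen in polynomially many uniform samples, so our algorithm samples from the tilted law. It uses oracles for sampling from a log-concave density and for estimating the volume of a polytope. Both can be implemented approximately in randomized polynomial time [8, 18]. The sampler's running time depends only polylogarithmically on the size of the weights, which stay below $O(de^{1/(2\varepsilon)})$.

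Below, $Z_i=J_i(Y)-J_i(X)$ and $c=1/2$.

> **Algorithm 1: Balanced Stakes**
>
> 1. Rescale each $J_i$ to have range $[0,1]$. Set $L=1/(2\varepsilon)-1$, $\eta=\varepsilon/3$, $L_0=Le^{-3\eta}$, $\Lambda=4de^L$, and $\lambda_i=L_0/n$ for all $i$.
> 2. Estimate each $r_i=n\sigma_i(\lambda)/L_0$ within a factor $e^{\eta}$. Call the estimate $\hat r_i$.
> 3. If some $\hat r_i>e^{2\eta}$, multiply one such $\lambda_i$ by $e^{-\eta}$ and go to step 2.
> 4. If some $i$ has $\hat r_i<e^{-2\eta}$ and $\lambda_i<\Lambda$, multiply one such $\lambda_i$ by $e^{\eta}$ and go to step 2.
> 5. Return $V=\sum_i\lambda_iJ_i$.

By step 1, the output is invariant under positive affine transformations of the rewards.

**Theorem 6.** *Let $\varepsilon\le1/4$. With high probability, Algorithm 1 stops after $O(n\varepsilon^{-2}(\varepsilon^{-1}+\log(nd)))$ rounds, uses polynomially many samples, and returns $V$ with $\operatorname{err}_\varepsilon(V)\le3\delta(\varepsilon)$. Given such a $V$, polynomially many further oracle calls yield a random Pareto optimal policy $x$ with $\mathbb E\operatorname{chal}_\varepsilon(x)\le6\sqrt{\delta(\varepsilon)}$.*

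*Proof.* **Estimation.** Integrating (2) shows that a symmetric log-concave variable $T$ satisfies $\mathbb ET^2\le2(\mathbb E|T|)^2$. So the median-of-means estimator carries out step 2 with failure probability $\zeta$ from $O(\eta^{-2}\log(n/\zeta))$ samples of the tilted law. Take $\zeta$ much smaller than the inverse of the claimed number of rounds, and assume that no estimate fails.

**Termination.** If $\lambda_i$ is multiplied by $e^s$, Jensen's inequality shows that $\log Q$ changes by at least $-(e^s-1)\sigma_i(\lambda)$. Hence $\Psi_{L_0}$ changes by at least
$$\frac{L_0}n\big(s-(e^s-1)r_i\big).$$
In step 3 we have $s=-\eta$ and $r_i>e^\eta$. In step 4 we have $s=\eta$ and $r_i<e^{-\eta}$. In both cases the bracket is at least $s-1+e^{-s}\ge\eta^2/3$.

Initially $\Psi_{L_0}\ge-L_0+L_0\log(L_0/n)$, because $|Z_i|\le1$. All weights stay below $e\Lambda$, so $\Psi_{L_0}\le L_0\log(e\Lambda)$ throughout. There are therefore at most $3n\eta^{-2}(2+\log(\Lambda n/L_0))$ updates.

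**Correctness.** At termination every $r_i\le e^{3\eta}$, so every stake is at most $L/n$. We claim that $Q(\lambda)\le e^{1-L}$.

The density of $J_i(Y)$ is at most $d$. Indeed, a slice of $\mathcal O$ at which the density is $f$, joined to a minimizer and a maximizer of $J_i$, spans a set of measure $f/d$. The density of $Z_i$ is then also at most $d$. So if some $\lambda_i\ge\Lambda$, we get $Q(\lambda)\le\mathbb E\,e^{-\Lambda|Z_i|/2}\le4d/\Lambda=e^{-L}$. Otherwise every $r_i\ge e^{-3\eta}$, the stakes sum to at least $Le^{-6\eta}\ge L-1$, and (1) proves the claim.

Lemma 2 now gives $\operatorname{err}_\varepsilon(V)\le e^{-L}/\varepsilon^2\le3\delta(\varepsilon)$.

**Choosing a policy.** Let $\theta=3\delta(\varepsilon)$. We may assume $\theta\le1/4$, since the bound is trivial otherwise. If $V$ is constant, a uniformly random policy has expected challenger volume $\operatorname{err}_\varepsilon(V)\le\theta$. If not, use binary search to find a cap $C=\{x\in\mathcal O:V(x)\ge t\}$ with $\sqrt\theta\le\mu(C)\le2\sqrt\theta$, and draw $x$ uniformly from $C$. A challenger of $x$ either lies in $C$ or has a lower score than $x$. Thus
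$$\mathbb E\operatorname{chal}_\varepsilon(x)\le\mu(C)+\theta/\mu(C)\le3\sqrt\theta\le6\sqrt{\delta(\varepsilon)}.$$
A linear program then finds a Pareto optimal improvement of $x$, as in Theorem 5. $\square$

## 6 Comparison with Other Rules

The familiar ways of making rewards comparable miss the exponential bound, even in a two-state MDP. The proofs for this section are in Appendices A.2 and A.3.

**Normalized sums and Borda count.** Range normalization and variance normalization divide each $J_i$ by its range or by its standard deviation under $\mu$, and then add. The volumetric Borda rule of [1] maximizes
$$\operatorname{Borda}(x)=\sum_i\mu\{y:J_i(y)\le J_i(x)\}.$$

**Proposition 7.** *Let $n\ge3$ be odd and $\varepsilon=1/n$. There is a MOMDP with two states and two actions in which both normalized sums have overruling rate at least $\varepsilon/32$. Every maximizer of either sum, and every Borda winner, has challenger volume at least $\varepsilon/16$.*

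**The complexity of Borda count.** Alamdari et al. [1] approximate the maximum Borda score within a factor arbitrarily close to $1/e$ and leave its complexity open. A uniformly random policy has expected score $n/2$, while no policy scores more than $n$. This factor of $1/2$ cannot be improved.

**Theorem 8.** *For every constant $\alpha>1/2$, it is NP-hard to find a policy whose Borda score is at least $\alpha$ times the maximum.*

## 7 Discussion

Our guarantees have three limitations. The first is that respecting supermajorities conflicts with protecting minorities. Suppose $\mathcal O$ is a segment and an $\varepsilon$ fraction of the agents oppose the rest. The challenger volume of a policy then equals the quantile it gives to the minority, so our policies can be very unfair in the sense of [1]. A designer who wants both properties can apply Theorem 5 with $K$ the polytope of $q$-quantile fair policies. The outcome is fair, and it is nearly undefeated among fair policies.

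The second is quantitative. The bounds are informative only when the dissenting minority is a few percent or less. We have not determined the best constants in the exponents, and we conjecture that $1/(e\varepsilon)$ in Theorem 5 can be replaced by $(1-o(1))/\varepsilon$. The lower bound in that theorem also uses nonlinear utilities. For linear returns we know only a lower bound of $m^{1-m}$ at $\varepsilon=1/m$: reward agent $i$ for action $i$, and note that $x_j\ge1/m$ implies $\mu\{y:y_i>x_i\text{ for all }i\ne j\}\ge m^{1-m}$. This leaves a logarithmic gap in the exponent for the choice of a single policy.

The third is that rare challengers may still be found by an agenda setter who knows the rewards. By the tightness of Greenberg's bound, they cannot be eliminated for general convex preferences. Our existence proofs do allow the designer to decide which policies matter, since they apply unchanged when $\mu$ is any log-concave distribution with a density on the policy space.

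## A Deferred Proofs

### A.1 Proof of Proposition 4

Use $Z_i=J_i(Y)-J_i(X)$ and $c=1/2$. Put $L_j=\beta_j(1/(2\varepsilon_j)-1)$, and choose $\Lambda_j$ with $\mathbb E\,e^{-\Lambda_j\psi(Z_i)}\le e^{-L_j}$ for all $i$. Maximize
$$\sum_j\frac{\beta_j}{L_j}\,\Psi_{L_j}(s_j\lambda)\qquad\text{over }\lambda\in(0,1]^n,\ s_j\in(0,\Lambda_j].$$
A maximizer exists as in Theorem 1. Dividing $\lambda$ by $\max_i\lambda_i$ and multiplying each $s_j$ by the same number, we may assume $\max_i\lambda_i=1$.

The first-order condition in $\lambda_i$ gives $\sum_j\beta_j\sigma_i(s_j\lambda)/L_j\le1/n$. Hence $\sigma_i(s_j\lambda)\le(1/(2\varepsilon_j)-1)/n$ for all $i$ and $j$.

The condition in $s_j$ gives either $s_j=\Lambda_j$ or $\sum_i\sigma_i(s_j\lambda)=L_j$. In both cases $Q(s_j\lambda)\le e^{-L_j}$, by the choice of $\Lambda_j$ or by (1).

Let $V=\sum_i\lambda_iJ_i$. Lemma 2, applied to $s_j\lambda$ and $\varepsilon_j$, gives
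$$\operatorname{err}_{\varepsilon_j}(V)\le\frac{e^{-L_j}}{e\,\varepsilon_j^2}\le\varepsilon_j^{-2}e^{-\beta_j/(2\varepsilon_j)}.\qquad\square$$

### A.2 Proof of Proposition 7

Identify $\mathcal O$ with $[-1,1]^2$, and let $\tau=\varepsilon/2$. One agent has return $-x_2$. Half of the others have return $x_1+\tau x_2$, and half have return $-x_1+\tau x_2$. With $z=y-x$, we have $y\succ_\varepsilon x$ whenever $|z_1|<\tau z_2$.

The two normalized sums are positive multiples of
$$\Big(\frac{(n-1)\tau}{1+\tau}-1\Big)x_2\qquad\text{and}\qquad\Big(\frac{(n-1)\tau}{\sqrt{1+\tau^2}}-1\Big)x_2.$$
Both are strictly decreasing in $x_2$. For independent uniform $x$ and $y$, their overruling rate is therefore at least
$$\Pr[z_2\ge1]\cdot\Pr[|z_1|<\tau]=\tfrac18\big(\tau-\tau^2/4\big)\ge\varepsilon/32.$$
Their maximizers have $x_2=-1$.

Let $F$ be the distribution function of $y_1+\tau y_2$. This variable is symmetric and has density at most $1/2$. Thus
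$$\operatorname{Borda}(x)=\frac{n-1}2\Big(1+F(x_1+\tau x_2)-F(x_1-\tau x_2)\Big)+\frac{1-x_2}2.$$
The first term varies by at most $(n-1)\tau<1/2$ over the square. The second equals $1$ at $x_2=-1$ and is below $1/2$ when $x_2>0$. So every Borda winner has $x_2\le0$.

Finally, let $x$ be any policy with $x_2\le0$. For each $z_2\in(0,1)$, its challengers at height $x_2+z_2$ include an interval of length $\tau z_2$. They have total area at least $\tau/2$, so $\operatorname{chal}_\varepsilon(x)\ge\tau/8=\varepsilon/16$. $\square$

### A.3 Proof of Theorem 8

We use the following gap result.

**Theorem (Feldman et al. [9]).** *Fix $\eta>0$. Given a list of examples $(p_i,b_i)\in\{0,1\}^D\times\{-1,1\}$, it is NP-hard to distinguish the case in which some conjunction of literals labels at least a $1-\eta$ fraction correctly from the case in which no halfspace labels more than a $1/2+\eta$ fraction correctly.*

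**Construction of the MOMDP.** Let $k=\lceil3D^3/\eta\rceil$, and take $\mathcal O=[-1,1]^{(D+1)\times k}$. Write $\bar x\in[-1,1]^{D+1}$ for the vector of row averages of $x$. For each example create an agent with return $J_i(x)=\langle v_i,\bar x\rangle$, where $v_i=b_i(p_i,1)$.

Under $\mu$, each $J_i$ is a scaled sum of independent uniform variables on $[-1,1]$. The Irwin–Hall formula therefore gives the Borda score of any rational policy in polynomial time.

**Soundness.** Ties have probability zero, so
$$\operatorname{Borda}(x)=\mathbb E_{Y\sim\mu}\,\big|\{i:\langle v_i,\bar x-\bar Y\rangle>0\}\big|.$$
Every example counted here is labeled correctly by the halfspace with coefficient vector $\bar x-\bar Y$. In the second case of the gap result, every policy thus scores at most $(1/2+\eta)n$.

**Completeness.** Given a conjunction, one minus twice the number of its literals violated by $p$ is an affine function $\langle w,(p,1)\rangle$ with $\|w\|_\infty\le2D$. It satisfies $\langle v_i,w\rangle\ge1$ on every correctly labeled example. Choose $x$ with $\bar x=w/(2D)$.

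The variable $J_i(Y)$ has mean zero and variance at most $(D+1)/(3k)$. For a correctly labeled example, Chebyshev's inequality gives
$$\Pr[J_i(Y)>J_i(x)]\le\frac{4D^2(D+1)}{3k}\le\eta.$$
So in the first case some policy scores at least $(1-\eta)^2n$.

Choose $\eta$ with $\alpha(1-\eta)^2>1/2+\eta$. Computing the score of an $\alpha$-approximate policy then distinguishes the two cases. $\square$
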